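\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\widetilde{\varepsilon}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Dice}{Dice}
\DeclareMathOperator{\IoU}{IoU}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmax}{argmax}

\title{Cubic Regret for Non-Overlapping Dice Segmentation:\\ A Linear-Time Rule and a Matching Hardness Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiclass segmentation gives each pixel at most one label, which couples the classes when mean Dice or mean IoU is maximized. RankSEG-RMA handles this coupling with a greedy pixel-wise score. Its authors asked whether an efficient global method could do better, and whether conditional independence of the labels is needed. We answer both questions up to constant factors, in the worst case over known label distributions in which each class, taken alone, has Bayes loss at most a small number $\eps$. For independent labels and objects of expected size at least $\eps^{-3}$, the argmax rule can have regret of order $\eps$, whereas RankDice-RMA, with unclaimed pixels left unlabeled, has regret $O(\eps^3)$. A similar rule achieves this for mean IoU. We then give a score with mean Dice regret $O(\eps^3)$ under arbitrary dependence and for objects of any size. It is computed in linear time when the distribution is a list of label maps. The exponent is optimal: unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees regret below a small constant times $\eps^3$ when the number of classes is part of the input, even for independent labels. For mean IoU with dependent labels the corresponding optimal order is $\eps^2$, and thresholding at one half attains it.
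\end{abstract}

\section{Introduction}

Segmentation models are usually judged by the Dice or IoU of each class, averaged over classes. Predicting the most probable label at each pixel does not maximize these metrics, even when the probabilities are exact. For one class with conditionally independent labels, \citet{dai} derived the optimal rule, RankSEG, which keeps a suitable number of the most probable pixels. Masks obtained in this way for different classes may overlap. Forbidding overlaps gives an assignment problem if the optimal volumes are known, and a nonlinear integer program otherwise \citep[Lemma 7]{dai}.

\citet{rma} made RankSEG fast through a reciprocal moment approximation (RMA). They also proposed giving each overlapping pixel to the class whose approximate Dice increases most. This RMA-score works well in their experiments, but their error bound does not cover the overlap step. They name two limitations: pixels are decided separately, so an efficient global method might do better, and labels are assumed to be conditionally independent. Their later work \citep{dep} allows a spatially decaying covariance and keeps the same greedy treatment of overlaps.

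Related theory does not settle these questions. The algorithms of \citet{narasimhan} cover concave utilities and single ratios of linear functions, whereas mean Dice is a non-concave sum of ratios. For such macro-averages, \citet{sch23} obtain local optima by coordinate ascent, and \citet{sch24} show that optimal rules rank affine functions of the probabilities, with coefficients that depend on the optimum. For one class with dependent labels, \citet{waegeman} give an exact Dice algorithm and show that several rules based on marginals have constant worst-case regret. The one-class IoU problem is the Jaccard median, which is NP-hard but has a polynomial-time approximation scheme \citep{jaccard}.

We measure regret against the difficulty of the image. Suppose that each class, segmented alone, admits an expected Dice or IoU of at least $1-\eps$. We determine the best order of regret in $\eps$ that an efficient algorithm can guarantee (Table~\ref{tab:main}).

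\paragraph{Contribution.}
\begin{itemize}[leftmargin=2em]
\item For independent labels and large objects, we prove that the greedy step of RankDice-RMA has cubic regret. A simpler score has cubic regret with small explicit constants for both metrics (Theorem~\ref{thm:ind}).
\item For mean Dice, we remove the assumptions of independence and large objects. One reweighted probability map per class and one argmax suffice. The bound is an average of the cubed class-wise losses, so it remains useful when a few classes are difficult (Theorem~\ref{thm:dep}).
\item We prove that the cubic order cannot be improved in polynomial time for an unbounded number of classes, unless $\mathrm P=\mathrm{NP}$. Under dependence the two metrics separate, and the optimal order for mean IoU is quadratic (Theorem~\ref{thm:hard}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case regret when all class-wise Bayes losses are at most a small $\eps$ and pixels may be left unlabeled. Large objects have expected size at least $\eps^{-3}$. The polynomial-time rows assume $\mathrm P\ne\mathrm{NP}$ and the input formats of Section~\ref{sec:setup}. All constants are absolute.}
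\label{tab:main}
\smallskip
\begin{tabular}{llcc}
\toprule
Labels & Prediction rule & mean Dice & mean IoU\\
\midrule
Independent, & Argmax of probabilities & $\Omega(\eps)$ & $\Omega(\eps)$\\
large objects & Thresholding at $1/2$ & $\Theta(\eps^2)$ & $\Theta(\eps^2)$\\
 & RankSEG, overlaps resolved by probability & $\Omega(\eps^2)$ & $\Omega(\eps^2)$\\
 & Best polynomial-time rule & $\Theta(\eps^3)$ & $\Theta(\eps^3)$\\
\midrule
Arbitrary & Best rule using only marginals & $\Theta(\eps^2)$ & $\Theta(\eps^2)$\\
 & Best polynomial-time rule & $\Theta(\eps^3)$ & $\Theta(\eps^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{Non-overlapping segmentation and its regret}\label{sec:setup}

All probabilities are conditional on one image with $d$ pixels and $C\le d$ classes. The ground truth is a random label map $L\in\{0,\dots,C\}^d$. Label $0$ is an unscored background or void label, which need not occur in $L$. For $c\in[C]=\{1,\dots,C\}$, put
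\[
Y_c=\{j:L_j=c\},\qquad Y_{c,j}=\mathbf 1(j\in Y_c),\qquad p_{c,j}=\E Y_{c,j},\qquad \mu_c=\E|Y_c|.
\]
For a vector $x$ indexed by pixels, write $x(T)=\sum_{j\in T}x_j$. With $0/0=0$ throughout, the metrics are
\[
\Dice(T,Y)=\frac{2|T\cap Y|}{|T|+|Y|},\qquad \IoU(T,Y)=\frac{|T\cap Y|}{|T\cup Y|}.
\]
Let $F_c(T)$ be $\E\Dice(T,Y_c)$ or $\E\IoU(T,Y_c)$, according to the metric under discussion. A segmentation $\delta\in\{0,\dots,C\}^d$ has disjoint masks $T_c(\delta)=\{j:\delta_j=c\}$. Its \emph{regret} and the \emph{class-wise Bayes losses} are
\[
\Reg(\delta)=\max_{\delta'}\frac1C\sum_{c=1}^C\big[F_c(T_c(\delta'))-F_c(T_c(\delta))\big],
\qquad \eps_c=1-\max_{T\subseteq[d]}F_c(T).
\]
The expected loss of any predictor on class $c$ is an upper bound on $\eps_c$. Under our convention, $\eps_c\ge\Pp(Y_c=\emptyset)$.

Computational statements refer to two input formats. For \emph{independent labels}, the variables $L_j$ are mutually independent and the input is the rational matrix $p$. For a \emph{list}, the input consists of $n$ label maps with rational probabilities, such as the empirical distribution of several annotators or of a generative model.

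\subsection{RankSEG-RMA and its overlap score}

For independent labels, \citet{rma} replace $F_c$ by the ratio
\begin{equation}\label{eq:rma}
f_c(T)=\frac{a_c(T)}{m_c+b_c(T)},\qquad
(a_{c,j},b_{c,j},m_c)=
\begin{cases}
(2p_{c,j},\,1,\,\mu_c+1)&\text{for Dice},\\
(p_{c,j},\,1-p_{c,j},\,\mu_c)&\text{for IoU}.
\end{cases}
\end{equation}
A similar approximation of the F-measure appears in \citet{lewis}. One has $0\le F_c-f_c\le2/\mu_c$ (Lemma~\ref{lem:rma}).

Sorting the probabilities yields a maximizer $I_c^+$ of $f_c$, with value $f_c^*$. Let $O$ be the set of pixels in at least two of these masks, and let $I_c=I_c^+\setminus O$. RankDice-RMA gives label $c$ to $I_c$, and gives each $j\in O$ to a class maximizing the RMA-score
\begin{equation}\label{eq:delta}
\Delta_{c,j}=f_c(I_c\cup\{j\})-f_c(I_c).
\end{equation}
Its pseudocode assigns no class to pixels outside all the masks $I_c^+$. We give those pixels label $0$.

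\section{Pixel-wise scores with cubic regret}

\subsection{Conditionally independent labels}

Alongside \eqref{eq:delta}, consider the gradient of $f_c$ at $I_c^+$:
\[
\tw_{c,j}=\frac{u_{c,j}}{V_c},\qquad u_{c,j}=a_{c,j}-f_c^*b_{c,j},\qquad V_c=m_c+b_c(I_c^+).
\]
The \emph{tangent rule} gives pixel $j$ to a class with the largest $\tw_{c,j}$ among those with $j\in I_c^+$, and gives it label $0$ if there is none. It takes $O(Cd)$ operations after the class-wise sorts.

\begin{theorem}[Cubic regret of RankSEG-RMA]\label{thm:ind}
Assume independent labels. Put $\teps=\max_c(1-f_c^*)$ and $\xi=\frac2C\sum_c\mu_c^{-1}$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For Dice and $\teps<1/3$, the tangent rule has regret at most $4\teps^{\,3}/(1-3\teps)+\xi$.
\item For IoU and $\teps<1/2$, the tangent rule has regret at most $\teps^{\,3}/(1-\teps)^2+\xi$.
\item For Dice and $\teps\le1/10$, RankDice-RMA has regret at most $48\teps^{\,3}+\xi$.
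\end{enumerate}
\end{theorem}

If $\eps_c\le\eps$ and $\mu_c\ge\eps^{-3}$ for all $c$, then $\teps\le\eps+2\eps^3$ and $\xi\le2\eps^3$. Each bound is then $O(\eps^3)$ as $\eps\to0$. As a numerical illustration, if every class has $f_c^*\ge0.9$ for IoU, no method improves the expected mean IoU of the tangent rule by more than $0.0013+\xi$.

The three factors of $\eps$ have separate sources. Contested pixels make up an $O(\eps)$ fraction of a class. Each has probability within $O(\eps)$ of $1/2$, so it is worth only $O(\eps)$ times as much as a certain pixel. Together these facts put $O(\eps^2)$ at stake. Finally, reassigning contested pixels changes each denominator by a factor $1+O(\eps)$, and the argmax solves the problem with frozen denominators exactly. The proof is in Appendix~\ref{app:ind}.

\subsection{Arbitrarily dependent labels}

Without independence, \eqref{eq:rma} can be inaccurate, since a rare and very large mask can dominate $\mu_c$. We start instead from the \emph{majority masks} $S_c=\{j:p_{c,j}>1/2\}$, which are disjoint.

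\begin{lemma}[Majority masks]\label{lem:maj}
For either metric and any label distribution, if $\eps_c\le1/16$, then $F_c(S_c)\ge1-\eps_c-16\eps_c^2$. Consequently, thresholding at $1/2$ always has regret at most $\frac{256}{C}\sum_c\eps_c^2$.
\end{lemma}

For Dice, one further step gains a power of $\eps$. Define
\begin{equation}\label{eq:score}
w_{c,j}=\E\left[\frac{2Y_{c,j}-\Dice(S_c,Y_c)}{|S_c|+|Y_c|}\right]\quad(c\in[C]),\qquad w_{0,j}=0.
\end{equation}
This is a probability map weighted by reciprocal volume, minus one offset per class. Taking its argmax is a single conditional-gradient step \citep{fw}, a device used for concave metrics by \citet{narasimhan}. The next theorem compares this step with the global optimum, although the objective is not concave.

\begin{theorem}[Cubic regret without independence]\label{thm:dep}
There is an absolute constant $K$ such that, for mean Dice, every label distribution and every segmentation $\delta$,
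\[
\Reg(\delta)\le\frac KC\Big(\sum_{c=1}^C\Pp(Y_c\ne\emptyset)\,\eps_c^3+R(\delta)\Big),
\qquad R(\delta)=\sum_{j=1}^d\Big(\max_{0\le c\le C}w_{c,j}-w_{\delta_j,j}\Big).
\]
In particular, the pixel-wise argmax of \eqref{eq:score} has regret at most $\frac KC\sum_c\eps_c^3$. For a list of $n$ label maps, Algorithm~\ref{alg} computes it in $O((n+C)d)$ arithmetic operations.
\end{theorem}

\begin{algorithm}[t]
\caption{Mean Dice segmentation with dependent labels}\label{alg}
\textbf{Input:} Label maps $L^1,\dots,L^n$, with masks $Y_c^i$ and probabilities $\omega_1,\dots,\omega_n$.\\
\textbf{Output:} A segmentation $\delta\in\{0,\dots,C\}^d$.
\begin{algorithmic}[1]
\STATE Accumulate $p_{c,j}=\sum_{i:L^i_j=c}\omega_i$ and set $S_c=\{j:p_{c,j}>1/2\}$.
\STATE In one pass over each map, compute $B_{i,c}=|S_c|+|Y_c^i|$ and $Z_{i,c}=\Dice(S_c,Y_c^i)$ for all $c$.
\STATE Compute the offsets $o_c=\sum_i\omega_iZ_{i,c}/B_{i,c}$.
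\STATE Accumulate $w_{c,j}=-o_c+\sum_{i:L^i_j=c}2\omega_i/B_{i,c}$ and set $w_{0,j}=0$.
\STATE Return $\delta_j\in\argmax_{0\le c\le C}w_{c,j}$ for each $j$.
\end{algorithmic}
\end{algorithm}

The proof is in Appendix~\ref{app:dep}. Its constant $K$ is large and has not been optimized, but it does not depend on the resolution, the number of classes or their relative sizes. The term $R$ accounts for errors in the scores: the argmax of estimates $\widehat w$, with $\widehat w_{0,j}=0$, satisfies $R\le\sum_{c,j}|\widehat w_{c,j}-w_{c,j}|$. For independent labels, \eqref{eq:score} can be evaluated in polynomial time by conditioning on $Y_{c,j}$ and using the Poisson-binomial laws of $|Y_c\cap S_c|$ and $|Y_c\setminus S_c|$.

\paragraph{Labeling every pixel.}
Suppose predictions may not use label $0$. Giving all unlabeled pixels to one class $c$ lowers the mean by at most $(1-\eps_c)/C$, which is zero if that class is almost surely absent. In general, for each fixed $\eps\ge\max_c\eps_c$, mean Dice regret $O(\eps^3)$ remains attainable in polynomial time, with a degree that depends on $\eps$. If $C\ge\eps^{-3}$, use this completion. Otherwise, enumerate the at most $(d+1)^C$ volume vectors. At fixed volumes each $F_c$ is linear, so the optimum solves a transportation problem, as in \citet[Lemma 7]{dai}.

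\section{Lower bounds}

\subsection{Polynomial-time algorithms}

\begin{theorem}[Optimality of the exponents]\label{thm:hard}
There are absolute constants $\kappa,\eps_*>0$ with the following property. Fix $\eps\in(0,\eps_*]$ and let $C$ be part of the input. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm achieves any of the following on all inputs with $\max_c\eps_c\le\eps$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item regret at most $\kappa\eps^3$ with independent labels, for either metric, even if all $\mu_c$ exceed any prescribed constant;
\item mean Dice regret at most $\kappa\eps^3$ for a list;
\item mean IoU regret at most $\kappa\eps^2$ for a list.
\end{enumerate}
The same holds if predictions may not use label $0$.
\end{theorem}

Parts (a), (b) and (c) match Theorem~\ref{thm:ind}, Theorem~\ref{thm:dep} and Lemma~\ref{lem:maj}, respectively. The reductions, in Appendix~\ref{app:hard}, place classes at the vertices of a 3-regular graph and contested pixels on its edges. For (a) and (b), each edge carries two kinds of pixels. A class can then trade a few valuable pixels for many less valuable ones, and the cubic term of the objective rewards classes that make the same trade with all their neighbors. Maximizing this term encodes Max-Cut. For (c), correlations between pixels produce the same reward already in the quadratic term.

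\subsection{Rules based on probabilities}

The remaining lower bounds of Table~\ref{tab:main} need no complexity assumption. They are proved in Appendix~\ref{app:base}.

\begin{proposition}\label{prop:base}
For either metric and all sufficiently small $\eps$, the following worst-case bounds hold over inputs with $\max_c\eps_c\le\eps$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The argmax of the probabilities has regret $\Omega(\eps)$.
\item Thresholding at $1/2$ has regret $\Omega(\eps^2)$. So does RankSEG-RMA if each overlapping pixel is given to its most probable class.
\item Every rule that sees only $p$, even a randomized one, has expected regret $\Omega(\eps^2)$ under dependence, already for $C=1$.
\end{enumerate}
Parts (a) and (b) hold with independent labels, $C=2$ and arbitrarily large objects.
\end{proposition}

Part (b) and Theorem~\ref{thm:ind}(c) give a theoretical counterpart of the ablation in \citet{rma}, where RMA-scores outperform probability scores. Part (c) shows that Theorem~\ref{thm:dep} needs information beyond the marginals.

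\section{Conclusion}

For mean Dice, deciding each pixel separately by a suitable score achieves the best worst-case order of regret available in polynomial time, unless $\mathrm P=\mathrm{NP}$. That order is cubic in the class-wise Bayes loss, with or without independence. For mean IoU it is cubic for independent labels and large objects, and quadratic under arbitrary dependence. These results concern prediction from a known label distribution, and we report no experiments. They leave open the optimal constants, and they do not exclude gains from global methods on particular images.

\appendix

\section{Proof of Theorem~\ref{thm:ind}}\label{app:ind}

In all appendices we omit the class index when only one class is involved. We use the following consequence of \citet[Theorem 2]{rma}: if $X$ is a sum of independent Bernoulli variables and $t\ge1$, then
\begin{equation}\label{eq:rm}
(\E X+t)^{-1}\le\E(X+t)^{-1}\le(\E X+t-1)^{-1}.
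\end{equation}

\begin{lemma}\label{lem:rma}
For independent labels, either metric and $\mu>0$, we have $0\le F(T)-f(T)\le2/\mu$ for all $T$. For Dice, also $|F(T)-\psi(T)|\le2/\mu$, where $\psi(T)=2p(T)/(|T|+\mu)$.
\end{lemma}

\begin{proof}
We may assume $t=|T|\ge1$. For Dice, $F(T)=\sum_{j\in T}2p_j\,\E(t+1+|Y\setminus\{j\}|)^{-1}$. By \eqref{eq:rm}, it lies between $f(T)=2p(T)/(t+\mu+1)$ and $2p(T)/(t+\mu-1)$. This interval contains $\psi(T)$. Its length is at most $2/(t+\mu-1)\le2/\mu$, because $2p(T)\le t+\mu$.

For IoU, $F(T)=p(T)\,\E(t+|Y\setminus T|)^{-1}\ge p(T)/W=f(T)$, where $W=t+\mu-p(T)\ge\mu$. If $\mu\ge2$, then \eqref{eq:rm} gives $F-f\le f/(W-1)\le2/\mu$. Otherwise $F-f\le1<2/\mu$.
\end{proof}

It therefore suffices to prove the three bounds, without $\xi$, for the objective $\frac1C\sum_cf_c$. Write $e=\teps$ and define
\[
\begin{array}{c|ccc}
&\theta&r&\sigma\\\hline
\text{Dice}&(1-e)/2&2e/(1-e)&2e\\
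\text{IoU}&(1-e)/(2-e)&e&e
\end{array}
\]
The hypotheses give $\theta>1/3$ and $r<1$.

\paragraph{One class.}
Since $u(I^+)=f^*m$, we have the usual identity of fractional programming \citep{dink},
\begin{equation}\label{eq:dink}
f^*-f(T)=\frac{u(I^+)-u(T)}{m+b(T)}.
\end{equation}
The left side is nonnegative, so $u\ge0$ on $I^+$ and $u\le0$ elsewhere. For Dice this is the known threshold at half the optimal value \citep{lipton,nord}. We have $u_j=2p_j-f^*$ for Dice and $u_j=(1+f^*)p_j-f^*$ for IoU. As $1-e\le f^*\le1$, it follows that
\begin{equation}\label{eq:thr}
p_j\ge\theta\quad\text{and}\quad u_j\le2(p_j-\theta)\qquad(j\in I^+).
\end{equation}
Expanding $V-a(I^+)=(1-f^*)V$ gives
\begin{equation}\label{eq:mass}
\sum_{j\in I^+}(1-p_j)+\sum_{j\notin I^+}p_j\le eV.
\end{equation}

\paragraph{The value of the overlaps.}
Because $\theta>1/3$, each $j\in O$ lies in exactly two masks $I_c^+$ and $I_{c'}^+$. By \eqref{eq:thr}, $u_{c,j}+u_{c',j}\le2(1-2\theta)$ and $1-p_{c,j}\ge p_{c',j}\ge\theta$. Let $O_c=O\cap I_c^+$. Then \eqref{eq:mass} yields $|O_c|\le eV_c/\theta$ and $b_c(O_c)\le rV_c$. Moreover,
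\[
\min(\tw_{c,j},\tw_{c',j})\le\frac{u_{c,j}+u_{c',j}}{V_c+V_{c'}}\le\frac{1-2\theta}{2}\Big(\frac1{V_c}+\frac1{V_{c'}}\Big).
\]
Let $\Lambda$ be the sum of these minima over $j\in O$. We obtain
\begin{equation}\label{eq:Lambda}
\frac\Lambda C\le\frac{(1-2\theta)e}{2\theta}=
\begin{cases}e^2/(1-e)&\text{for Dice},\\ e^2/(2-2e)&\text{for IoU}.\end{cases}
\end{equation}

\paragraph{Every segmentation loses almost $\Lambda$.}
For any mask $T$, put $D=I^+\setminus T$, $A=T\setminus I^+$ and $z=-u(A)\ge0$. By \eqref{eq:mass}, $f^*b(A)=a(A)+z\le\sigma V+z$. Hence \eqref{eq:dink} gives
\[
f^*-f(T)\ge\frac{u(D)+z}{V(1+\sigma/f^*)+z/f^*}
\ge\min\Big\{\frac{\tw(D)}{1+\sigma/f^*},\,f^*\Big\}
\ge\frac{1-e}{1-e+\sigma}\,\tw(D).
\]
The last step uses $\tw(D)\le f^*m/V\le f^*$. In a segmentation, each pixel of $O$ is lost by at least one of its two classes. Thus
\begin{equation}\label{eq:low}
\sum_c\big(f_c^*-f_c(T_c)\big)\ge\frac{1-e}{1-e+\sigma}\,\Lambda.
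\end{equation}

\paragraph{Parts (a) and (b).}
If $T_c=I_c^+\setminus D_c$ with $D_c\subseteq O_c$, then \eqref{eq:dink} gives
\begin{equation}\label{eq:up}
f_c^*-f_c(T_c)\le\tw_c(D_c)/(1-r).
\end{equation}
The tangent rule has $\sum_c\tw_c(D_c)=\Lambda$. By \eqref{eq:low}, its regret for the RMA objective is at most
\[
\Big(\frac1{1-r}-\frac{1-e}{1-e+\sigma}\Big)\frac\Lambda C.
\]
By \eqref{eq:Lambda}, this is at most $4e^3/((1-3e)(1+e))$ for Dice and $e^3(2-e)/(2(1-e)^2)$ for IoU.

\paragraph{Part (c).}
Put $\lambda_c=f_c^*-f_c(I_c)$. Since $u_{c,j}\le2e$ on $O_c$, \eqref{eq:up} gives $0\le\lambda_c\le2er/(1-r)=4e^2/(1-3e)$. For $j\in O$ and every class $c$,
\[
\Delta_{c,j}=\frac{u_{c,j}+\lambda_c}{V_c-|O_c|+1}.
\]
If $j\notin O_c$, then $p_{c,j}\le1-2\theta=e$. So $u_{c,j}\le3e-1$, and $\Delta_{c,j}<0$ because $e\le1/10$. If $j\in O_c$, the denominator lies between $(1-r)V_c$ and $V_c$, so
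\[
0\le\tw_{c,j}\le\Delta_{c,j}\le\tw_{c,j}+\frac{4er}{(1-r)^2V_c}.
\]
The pixel therefore goes to one of its two classes, say $c$. The score $\tw_{c',j}$ lost by the other exceeds $\min(\tw_{c,j},\tw_{c',j})$ by at most $4er/((1-r)^2V_c)$. Class $c$ wins at most $rV_c$ such pixels. By \eqref{eq:up}, the bound of part (a) increases by at most $4er^2/(1-r)^3=16e^3(1-e)/(1-3e)^3$. For $e\le1/10$ the total is at most $(6+42)e^3$. \qed

\section{Proofs of Lemma~\ref{lem:maj} and Theorem~\ref{thm:dep}}\label{app:dep}

Write $\Gamma=|Y|$ and $Z_T=\Dice(T,Y)$. For masks $A$ and $T\ne\emptyset$, with $v=\mathbf 1_T-\mathbf 1_A$, clearing denominators gives
\begin{equation}\label{eq:id}
Z_T-Z_A=\sum_jv_j\frac{2Y_j-Z_A}{|T|+\Gamma},
\qquad 1-Z_T=\frac{|T\sd Y|}{|T|+\Gamma}\ge\frac{\big||T|-\Gamma\big|}{|T|+\Gamma}.
\end{equation}

\subsection{Majority masks}

\begin{lemma}\label{lem:count}
For either metric, let $A$ have loss $\lambda=1-F(A)<q\le1$. The set $N=\{j:\Pp(j\in A\sd Y)\ge q\}$ has size at most $2\lambda|A|/(q-\lambda)$.
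\end{lemma}

\begin{proof}
The mask $A$ is nonempty, and $\Gamma\le|A|+|A\sd Y|$. Therefore
\[
1-\IoU(A,Y)\ge1-Z_A\ge\frac{|A\sd Y|}{2|A|+|A\sd Y|}\ge\frac{|N\cap(A\sd Y)|}{2|A|+|N|}.
\]
Taking expectations gives $\lambda\ge q|N|/(2|A|+|N|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maj}]
Write $\eps=\eps_c\le1/16$. Let $T$ maximize $F$, and put $t=|T|$, $v=\mathbf 1_T-\mathbf 1_S$ and $G=F(T)-F(S)$. Every $j\in T\sd S$ has $\Pp(j\in T\sd Y)\ge1/2$. By Lemma~\ref{lem:count}, $|T\sd S|/t\le4\eps/(1-2\eps)\le5\eps$.

For Dice, the coefficient of $v_j$ in \eqref{eq:id}, with $A=S$, differs from $(2Y_j-1)/(2t)$ by at most $[(1-Z_T)+(1-Z_S)]/t$. For IoU, write $J_T=\IoU(T,Y)$. The corresponding identity is
\[
J_T-J_S=\sum_jv_j\frac{(2Y_j-1)+(1-J_S)(1-Y_j)}{|T\cup Y|}.
\]
Since $0\le1/t-1/|T\cup Y|\le(1-J_T)/t$, this coefficient differs from $(2Y_j-1)/t$ by at most $[(1-J_T)+(1-J_S)]/t$.

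The definition of $S$ gives $v_j(2p_j-1)\le0$. Taking expectations, for either metric, yields $G\le5\eps(2\eps+G)$, so $G\le16\eps^2$. A class with $\eps_c>1/16$ has $G\le1\le256\eps_c^2$.
\end{proof}

From now on the metric is Dice. Call a class \emph{easy} if $\eps_c\le\eps_0$, where $\eps_0\le1/128$ is an absolute constant chosen below.

\subsection{Linearizing an easy class}

Fix an easy class and write $\eps=\eps_c$. Put
\[
\tau=|S|,\qquad h_j=|2p_j-1|,\qquad U=\{j:h_j\le1/2\}.
\]
Lemma~\ref{lem:maj} gives $1-F(S)\le2\eps$, so $\tau\ge1$. Lemma~\ref{lem:count}, with $A=S$ and $q=1/4$, gives
\begin{equation}\label{eq:U}
|U|\le32\eps\tau.
\end{equation}

For any nonempty $A$ and any $t\ge|A|/2$, let $H=(t+|A|)/(t+\Gamma)$. Then $H\le3$, and \eqref{eq:id} implies $|H-1|\le2(1-Z_A)$. Writing $2Y_j-Z_A=(2Y_j-1)+(1-Z_A)$, we obtain
\begin{equation}\label{eq:grad}
\left|(t+|A|)\,\E\frac{2Y_j-Z_A}{t+\Gamma}-(2p_j-1)\right|\le5\big(1-F(A)\big).
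\end{equation}
The case $A=S$, $t=\tau$ gives
\begin{equation}\label{eq:w}
|2\tau w_j-(2p_j-1)|\le10\eps,\qquad\text{and hence}\qquad |w_j|\le1/\tau.
\end{equation}

For a mask $T$, define the linearization error $\mathcal E(T)=F(T)-F(S)-w(T)+w(S)$. We measure the changes inside and outside $U$ by
\[
x(T)=\frac1\tau\sum_{j\in(T\sd S)\cap U}h_j\le16\eps,\qquad y(T)=\frac{|(T\sd S)\setminus U|}{\tau}.
\]

\begin{lemma}\label{lem:lin}
There is an absolute constant $K_1$, not depending on $\eps_0$, such that $|\mathcal E(T)|\le K_1\big(\eps^3+\eps x(T)+y(T)\big)$ for every $T$.
\end{lemma}

\begin{proof}
Put $z=|T\sd S|/\tau\le32\eps+y$. If $y>1/4$, then $|\mathcal E(T)|\le1+z\le6y$.

Otherwise $z\le1/2$, so $t=|T|\ge\tau/2$. Let $H=(t+\tau)/(t+\Gamma)$ and $H'=2\tau/(\tau+\Gamma)$. By \eqref{eq:id}, with $v=\mathbf 1_T-\mathbf 1_S$,
\[
\mathcal E(T)=\frac{\tau-t}{2\tau(t+\tau)}\sum_jv_j\,\E\big[(2Y_j-Z_S)HH'\big].
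\]
We have $H'\le2$ and $|H'-1|\le1-Z_S$. Thus $HH'\le6$ and $|HH'-1|\le5(1-Z_S)$. Each expectation is therefore within $11(1-F(S))\le22\eps$ of $2p_j-1$. Since $|\tau-t|\le z\tau$,
\[
|\mathcal E(T)|\le zx+zy+22\eps z^2\le(32\eps x+16\eps y)+y+44\eps(1024\eps^2+y^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clean}
If $\eps_0$ is small enough, then for every $T$ the mask $T'=(T\cap U)\cup(S\setminus U)$ satisfies $F(T')\ge F(T)$.
\end{lemma}

\begin{proof}
We have $y(T')=0$. By \eqref{eq:U}, \eqref{eq:w} and Lemma~\ref{lem:lin}, the loss $\lambda=1-F(T')$ is at most $34\eps+K_1(\eps^3+16\eps^2)$. Take $\eps_0$ small enough that this is at most $1/12$. In particular, $T'$ is nonempty.

Suppose $|T|\ge|T'|/2$, and apply \eqref{eq:id} with $A=T'$. Every $j\in T\sd T'$ lies outside $U$, where $T'$ agrees with $S$, so $v_j(2p_j-1)<-1/2$. Since $5\lambda<1/2$, \eqref{eq:grad} shows that every such term has negative expectation.

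Suppose instead that $|T|<|T'|/2$. For every value of $\Gamma$, either $|T'|>\sqrt2\,\Gamma$ or $\Gamma>\sqrt2\,|T|$. By \eqref{eq:id} and $Z_\emptyset=0$,
\[
(1-Z_T)+(1-Z_{T'})\ge\frac{\sqrt2-1}{\sqrt2+1}>\frac16.
\]
Hence $1-F(T)\ge1/6-\lambda\ge\lambda$.
\end{proof}

\subsection{Summing over classes}

The term $\eps_cx_c$ need not be $O(\eps_c^3)$, because a class can lose pixels to a less predictable competitor. The next lemma charges such losses to the competitor.

\begin{lemma}\label{lem:charge}
Suppose all classes are easy. For a segmentation $\delta$ with masks $T_c$, write $x_c=x_c(T_c)$ and $y_c=y_c(T_c)$. Then
\[
\sum_cy_c\le32R(\delta),\qquad \sum_c\eps_cx_c\le16\eps_0R(\delta)+1920\sum_c\eps_c^3.
\]
\end{lemma}

\begin{proof}
Let $\rho_j=\max_{0\le k\le C}w_{k,j}-w_{\delta_j,j}$. Consider the pairs $(c,j)$ with $j\in T_c\sd S_c$. Each pixel occurs in at most two pairs. We divide the pairs into three cases.

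\emph{Case 1: $h_{c,j}\le20\eps_c$.} Then $j\in U_c$. By \eqref{eq:U}, these pairs contribute at most $640\eps_c^3$ to $\eps_cx_c$, and nothing to $y_c$.

For all remaining pairs, \eqref{eq:w} shows that $w_{c,j}$ has the sign of $2p_{c,j}-1$ and that $|w_{c,j}|\ge h_{c,j}/(4\tau_c)>0$.

\emph{Case 2: either $j\in T_c\setminus S_c$, or $j\in S_c\setminus T_c$ and $w_{\delta_j,j}\le w_{c,j}/2$.} Compare $\delta_j$ with label $0$ in the first situation and with label $c$ in the second. Both give $h_{c,j}/\tau_c\le8\rho_j$. These pairs contribute at most $16\eps_0R(\delta)$ to $\sum_c\eps_cx_c$. If $j\notin U_c$, then $1/\tau_c\le16\rho_j$, so they contribute at most $32R(\delta)$ to $\sum_cy_c$.

\emph{Case 3: $j\in S_c\setminus T_c$ and $w_{k,j}>w_{c,j}/2$, where $k=\delta_j$.} Here $k\ne0$, because $w_{k,j}>0$. Also $p_{k,j}\le1-p_{c,j}<1/2$. Applying \eqref{eq:w} to class $k$ gives $0<2\tau_kw_{k,j}\le10\eps_k-h_{k,j}$. It follows that
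\[
20\eps_c<h_{c,j}\le h_{k,j}\le10\eps_k,\qquad w_{k,j}\le5\eps_k/\tau_k.
\]
Thus $\eps_c\le\eps_k$ and $j\in U_c\cap U_k$. The pair contributes nothing to $y_c$, and its contribution to $\eps_cx_c$ is
\[
\eps_ch_{c,j}/\tau_c\le4\eps_kw_{c,j}\le8\eps_kw_{k,j}\le40\eps_k^2/\tau_k.
\]
Charge this amount to $(k,j)$. The masks $S_c$ are disjoint, so each $(k,j)$ is charged at most once. By \eqref{eq:U}, class $k$ is charged at most $1280\eps_k^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Choose $\eps_0$ so that Lemma~\ref{lem:clean} holds and $16K_1\eps_0\le1$. Suppose first that all classes are easy. There is a number $W$, independent of $\delta$, such that
\[
\sum_cF_c(T_c)=W-R(\delta)+\sum_c\mathcal E_c(T_c).
\]
By Lemmas~\ref{lem:lin} and~\ref{lem:charge}, this is at least $W-O\big(R(\delta)+\sum_c\eps_c^3\big)$ for every $\delta$.

Now apply Lemma~\ref{lem:clean} to each mask of an optimal segmentation. The new masks are disjoint: a pixel added to class $c$ has $p_{c,j}>3/4$, and every pixel in the new mask of class $k$ has $p_{k,j}\ge1/4$. We obtain an optimal $\delta^*$ with all $y_c=0$. Its total value is at most
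\[
W-R(\delta^*)+K_1\Big(16\eps_0R(\delta^*)+1921\sum_c\eps_c^3\Big)\le W+1921K_1\sum_c\eps_c^3.
\]
Hence $C\Reg(\delta)=O\big(R(\delta)+\sum_c\eps_c^3\big)$.

In general, put $P_c=\Pp(Y_c\ne\emptyset)$, and let $Q$ be the sum of $P_c$ over the classes that are not easy. Since $0\le F_c\le P_c$, these classes contribute between $0$ and $Q$ to the total value of any segmentation. Every class also satisfies
\[
\sum_j\max(w_{c,j},0)\le\E\frac{2|Y_c|}{|S_c|+|Y_c|}\le2P_c.
\]
Replace by $0$ every label of $\delta$ that is not easy. The easy masks are unchanged. In the problem consisting only of the easy classes, the new segmentation has $R$ at most $R(\delta)+2Q$. The first part of the proof gives
\[
C\Reg(\delta)\le Q+O\Big(R(\delta)+2Q+\sum_{c\text{ easy}}\eps_c^3\Big).
\]
Finally, $Q\le\eps_0^{-3}\sum_cP_c\eps_c^3$, and easy classes have $P_c\ge1-\eps_c\ge1/2$. This proves the bound. Each step of Algorithm~\ref{alg} takes $O(nd+nC+Cd)=O((n+C)d)$ operations.
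\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{An orientation problem}

Let $\nu(G)$ be the least number of uncut edges in a bipartition of the vertices of $G$. We use the following result: for some $\gamma_0>0$, it is NP-hard to estimate the maximum cut, and hence $\nu(G)$, within $\gamma_0|V(G)|$ on graphs of maximum degree three \citep{bk,ak}.

We may assume that $G$ is simple and 3-regular. Subdividing each edge twice makes the graph simple and preserves $\nu$. At each missing incidence, attach a bridge to the degree-two vertex of a new copy of $K_4$ with one edge subdivided. Each copy adds the same known amount to $\nu$, and the graph grows by a constant factor.

For such a graph on vertex set $[C]$, let
\[
\Phi(G)=\max\sum_c(i_c-3/2)^2,
\]
where the maximum is over orientations and $i_c$ is the in-degree of $c$. A related objective is studied by \citet{cfj}.

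\begin{lemma}\label{lem:orient}
For some $\gamma>0$, it is NP-hard to estimate $\Phi(G)/C$ within $\gamma$.
\end{lemma}

\begin{proof}
Sources and sinks contribute $9/4$ each, and other vertices contribute $1/4$. The sources and sinks induce a bipartite graph. Conversely, the two sides of any induced bipartite subgraph can be made sources and sinks. So $\Phi(G)=9C/4-2\nu'$, where $\nu'$ is the least number of vertices whose deletion leaves a bipartite graph.

For degree three, $\nu'=\nu$ \citep{choi}. Indeed, deleting an endpoint of each uncut edge gives $\nu'\le\nu$. Deleted vertices can be reinserted one at a time, each creating at most one uncut edge, so $\nu\le\nu'$.
\end{proof}

\subsection{Parts (a) and (b)}

\paragraph{Construction.}
Let $k=\lceil7/\eps\rceil$ and $s=1/k$, so that $\eps/8\le s\le\eps/7$. Let $N$ be a multiple of $6k^2$. Each vertex $c$ is a class, with a \emph{core} of $(\frac12-3s+\frac32s^2)N$ pixels whose label is certainly $c$. Each edge has two blocks of $sN$ pixels. In its \emph{high block}, each endpoint has probability $1/2$. In its \emph{low block}, each endpoint has probability $1/2-s$, and label $0$ has probability $2s$. Labels are independent.

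Every class has $\mu_c=(1-3s^2)N/2$. Choose $N$, independently of $G$, so that $2/\mu_c\le s^4$ and $\mu_c$ exceeds the prescribed constant. Let $\phi(x)=x$ for Dice and $\phi(x)=x/(2-x)$ for IoU. In the latter case $f_c=\phi(\psi_c)$. For both metrics, Lemma~\ref{lem:rma} shows that the expected value of a segmentation is within $s^4$ of the efficiently computable quantity
\[
\Psi(\delta)=\frac1C\sum_c\phi\big(\psi_c(T_c)\big).
\]

\paragraph{The maximum of $\Psi$.}
Removing a pixel of probability zero from a mask cannot decrease $\psi_c$, and neither can adding a pixel of its core. So assume that $T_c$ consists of its core, $(3/2+\alpha_c)sN$ pixels from its three high blocks, and $(3/2+\beta_c)sN$ pixels from its three low blocks. Here $|\alpha_c|,|\beta_c|\le3/2$. Substitution gives
\begin{equation}\label{eq:gadget}
\psi_c(T_c)=\frac{1-3s+s(\alpha_c+\beta_c)-2s^2\beta_c}{1+s(\alpha_c+\beta_c)}
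=1-3s+\frac{s^2(3\alpha_c+\beta_c)}{1+s(\alpha_c+\beta_c)}.
\end{equation}
Taking $\alpha_c=\beta_c=0$ shows that $\eps_c\le1-\phi(1-3s)+s^4\le7s\le\eps$, as required.

The partial derivatives of \eqref{eq:gadget} in $\alpha_c$ and $\beta_c$ have the signs of $3+2s\beta_c$ and $1-2s\alpha_c$. Both are positive for small $s$. Thus a maximizer of $\Psi$ gives every block pixel to an endpoint of its edge, and so $\sum_c\alpha_c=\sum_c\beta_c=0$. For segmentations of this form, expand \eqref{eq:gadget} and then expand $\phi$ around $1-3s$. The terms $s^2(3\alpha_c+\beta_c)$ sum to zero. Using
\[
-(3\alpha+\beta)(\alpha+\beta)=\tfrac13\beta^2-3\big(\alpha+\tfrac23\beta\big)^2,
\]
we obtain, with an absolute implied constant,
\[
\Psi=\phi(1-3s)+\phi'(1-3s)\frac{s^3}{C}\sum_c\Big[\tfrac13\beta_c^2-3\big(\alpha_c+\tfrac23\beta_c\big)^2\Big]+O(s^4).
\]

The sum $\sum_c\beta_c^2$ is convex in the fractions in which the low blocks are divided. It is therefore maximized when each low block goes entirely to one endpoint, and its maximum is $\Phi(G)$. Conversely, take an optimal orientation. Give the head of each edge the whole low block and one sixth of the high block, and give the tail the rest. Then $\beta_c=i_c-3/2$ and $\alpha_c=-\frac23\beta_c$. Hence
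\begin{equation}\label{eq:opt}
\max_\delta\Psi(\delta)=\phi(1-3s)+\phi'(1-3s)\,\frac{s^3\Phi(G)}{3C}+O(s^4).
\end{equation}

\paragraph{Reduction.}
A segmentation with regret at most $\kappa\eps^3\le512\kappa s^3$ has $\Psi$ within $512\kappa s^3+2s^4$ of its maximum. For small $s$ we have $\phi'(1-3s)\ge1$. So \eqref{eq:opt} determines $\Phi(G)/C$ within $1536\kappa+O(s)$. This is less than $\gamma$ for sufficiently small absolute constants $\kappa$ and $\eps_*$. Lemma~\ref{lem:orient} proves (a).

For (b), fix in each block a pattern of labels whose frequencies equal the prescribed probabilities. This is possible because $sN$ is a multiple of $6k$. List $sN$ equally likely label maps, the $i$-th of which shifts every pattern cyclically by $i$ positions. The marginals are unchanged, and now $|Y_c|=\mu_c$ always. For Dice this gives $F_c=\psi_c$ exactly, and the same argument applies.

\subsection{Part (c)}

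Use the same $k$ and $s$. Give each class a core of $k$ certain pixels, and each edge one pixel. Greedily color $G$ with ten colors so that distinct vertices at distance at most two have different colors. Order the colors uniformly at random, and label each edge pixel by the endpoint whose color comes first. This distribution is a list of $10!$ maps. Each edge pixel at $c$ belongs to $Y_c$ with probability $1/2$, and any two of them do so together with probability $1/3$.

Removing pixels of probability zero and adding core pixels cannot decrease IoU. So assume that $T_c$ consists of its core and $i$ of its three edge pixels. Put $A=|T_c\setminus Y_c|$ and $B=|Y_c\setminus T_c|$. Then
\[
\IoU(T_c,Y_c)=1-\frac{A+B}{k+i+B}=1-s(A+B)+s^2(A+B)(i+B)+O(s^3).
\]
The probabilities above give
\[
\E(A+B)=\frac32,\qquad \E AB=\frac{i(3-i)}6,\qquad \E B^2=\frac{3-i}2+\frac{(3-i)(2-i)}3.
\]
In particular $\eps_c\le3s/2\le\eps$, and
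\[
F_c(T_c)=1-\frac{3s}2+s^2\Big(\frac72+\frac{i(i-1)}6\Big)+O(s^3).
\]
The function $i(i-1)$ is nondecreasing on $\{0,1,2,3\}$. Its sum over classes is therefore maximized by assigning all edge pixels, that is, by an orientation. Every orientation satisfies $\sum_ci_c(i_c-1)=\sum_c(i_c-3/2)^2+3C/4$. The optimal mean IoU is thus
\[
1-\frac{3s}2+s^2\Big(\frac{29}8+\frac{\Phi(G)}{6C}\Big)+O(s^3).
\]
The value of any segmentation can be computed from the list. Regret at most $\kappa\eps^2\le64\kappa s^2$ therefore determines $\Phi(G)/C$ within $384\kappa+O(s)<\gamma$, which proves (c).

In all three reductions, the displayed optimum is attained, up to the stated remainder, by a segmentation that labels every pixel. The proofs therefore also apply when predictions may not use label $0$. \qed

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

Let $k=\lceil2/\eps\rceil$.

\paragraph{Parts (a) and (b).}
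Take two classes with certain cores and one common block of $N$ independent pixels. Consider a class with a core of $\ell N$ pixels and probability $q$ on the block. Its value $\psi$ is monotone in the number of block pixels added to the core, and adding the whole block changes $\psi$ by
\[
g(\ell,q)=\frac{q}{2\ell+q}-\frac{1-q}{2\ell+1+q}=\frac{2\ell(2q-1)+2q^2}{(2\ell+q)(2\ell+1+q)}.
\]
As $N\to\infty$, both $F$ and $f$ approach $\phi(\psi)$ uniformly, by Lemma~\ref{lem:rma}. Since $1/2\le\phi'\le2$, the orders below are the same for both metrics. If $\ell\ge k$, the core alone has loss at most $1/k\le\eps$.

For (a), let both classes have $\ell=k$, and let labels $0,1,2$ have probabilities $0.3,0.4,0.3$ on the block. The argmax gives the block to class $1$. Since $g(k,0.4)=-\Theta(1/k)$, label $0$ is better by $\Omega(\eps)$.

For (b), let class $1$ have $(\ell,q)=(k,\frac12-k^{-3})$ and class $2$ have $(\ell,q)=(k^2,\frac12+k^{-3})$. Their gains are positive, of orders $k^{-2}$ and $k^{-4}$. For large $N$, both masks $I_c^+$ contain the block. Both rules give it to class $2$, while giving it to class $1$ is better by $\Omega(k^{-2})$.

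\paragraph{Part (c).}
As in \citet{waegeman}, we compare two distributions with equal marginals. Let $A$ be a set of $k$ pixels, let $b$ be one more pixel, and put $s=1/k$. Take $z=1/2-s$ for Dice and $z=1/2-s/4$ for IoU. Define
\[
\begin{array}{c|cccc}
Y&\emptyset&\{b\}&A&A\cup\{b\}\\\hline
\Pp_+&0&s&1-z&z-s\\
\Pp_-&s&0&1-z-s&z
\end{array}
\]
Under both, $A$ has loss at most $2/k\le\eps$. Adding to a prediction the $i$ pixels of $A$ that it misses gains at least $i/(2k+2)$ when $Y\supseteq A$, and loses at most $i/(k+1)$ otherwise. For $k\ge5$, therefore, $F(T\cup A)\ge F(T)$ for every $T$.

The difference $F(A\cup\{b\})-F(A)$ equals
\[
\begin{array}{c|cc}
&\Pp_+&\Pp_-\\\hline
\text{Dice}&s(k-4)/\big((k+2)(2k+1)\big)&-s/(2k+1)\\
\text{IoU}&-s/(2k+2)&s/(2k+2)
\end{array}
\]
In each row the entries have opposite signs and order $k^{-2}$. A rule that sees only the marginals includes $b$ with the same probability under both distributions. Under one of them it makes the wrong choice with probability at least $1/2$, and so has expected regret $\Omega(\eps^2)$. \qed

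\end{document}
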